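# The Complexity of Sensitivity-Analysis in Discounted Birth-and-Death Decision Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** In a finite Markov decision model the range of the discount factor splits into $M$ intervals, each with its own optimal policy. We show that for birth-and-death models with $N$ states and polynomially many actions the largest possible $M$ is $N^{\Theta(\log N)}$. Under the Exponential Time Hypothesis this is also, up to a polynomial in the input length, the time needed to decide whether one given action is optimal for all discount factors. With two phases per level that question is coNP-complete. On a class of transition graphs closed under subgraphs, $M$ is polynomially bounded exactly when the paths have bounded length, and it is quasi-polynomially bounded whenever some ladder is excluded as a minor.

## 1. Introduction

A Markov decision model has a *state space* $E=\{1,\dots,N\}$, $N\ge2$, finite *action sets* $A(i)$, *rewards* $r_{ia}$ and *transition probabilities* $p_{iaj}$. We put $A=\sum_i\#A(i)$. For a discount factor $\alpha\in[0,1)$ the *value vector* $v^\alpha$ is the unique solution of

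$$v_i=\max_{a\in A(i)}\Big\{r_{ia}+\alpha\sum_jp_{iaj}v_j\Big\},\qquad i\in E.\tag{1.1}$$

An action is *$\alpha$-optimal* if it attains this maximum. All policies will be deterministic and stationary, and a policy is $\alpha$-optimal if all its actions are. The range $[0,1)$ can be divided into finitely many intervals, on each of which a single policy is optimal (Blackwell [3], Smallwood [17]). Let $M$ be the least number of intervals in such a division.

The *transition graph* is the undirected graph on $E$ that joins $i\ne j$ if some action can move the system from one of these states to the other. The model is a *birth-and-death model* if $p_{iaj}=0$ for $|i-j|>1$, as in a finite queue with controlled arrivals and services. It has *two phases* if its states can be arranged in successive levels of at most two states, such that a transition changes the level by at most one.

Smallwood [17] and Hordijk, Dekker and Kallenberg [8] compute the intervals one after another. Their operation counts contain $M$ as an unknown factor, so the efficiency of these methods depends on how large $M$ can be. One may also hope to avoid the enumeration when only one decision is of interest. We therefore consider the

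*Stability problem.* Given a model with rational data, a state and an action, decide whether the action is $\alpha$-optimal in that state for every $\alpha\in[0,1)$.

The binary length of the input is denoted by $\ell$, and logarithms have base 2. The *Exponential Time Hypothesis* (ETH) says that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

**Theorem 1.1.** *(i) Every birth-and-death model has $M\le A^{O(\log N)}$. For rational data the intervals can be computed, and the stability problem solved, in time $A^{O(\log N)}\ell^{O(1)}$.*

*(ii) There are birth-and-death models with at most two actions per state for which $M\ge N^{(1/4-o(1))\log N}$. Under ETH, the stability problem for birth-and-death models with at most two actions per state cannot be solved in time $N^{o(\log N)}\ell^{O(1)}$. Both statements hold even if the state can never increase.*

*(iii) For models with two phases and at most two actions per state, $M$ can be $2^{\Omega(N)}$ and the stability problem is coNP-complete.*

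Birth-and-death models turn out to be the only obstruction to a polynomial bound in terms of the transition graph. Their upper bound also extends to many other graphs. A *ladder* is a $2\times k$ grid.

**Theorem 1.2.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs, and consider the models whose transition graph lies in $\mathcal G$.*

*(i) $M$ is bounded by a polynomial in $A$ if and only if the paths in the graphs of $\mathcal G$ have bounded length. In that case the stability problem is solvable in polynomial time. Otherwise, under ETH, it is not.*

*(ii) If some ladder is not a minor of any graph in $\mathcal G$, then $M\le2^{(\log A)^{O(1)}}$ and the stability problem is solvable in time $2^{(\log A)^{O(1)}}\ell^{O(1)}$. The constants depend on $\mathcal G$.*

Part (ii) applies, for instance, to all trees, also after a fixed number of states with arbitrary transitions have been added.

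Section 2 contains the counting tools. Theorem 1.1 is proved in Sect. 3, which ends with a comparison with earlier work. Theorem 1.2 is proved in Sect. 4.

## 2. Optimality Equations with Rational Functions as Coefficients

A *system* on a graph with vertex set $E$ is a set of equations

$$v_i=\max_{a\in A(i)}\Big\{c_{ia}+\sum_jq_{iaj}v_j\Big\},\qquad i\in E,\tag{2.1}$$

where $q_{iaj}\ge0$, $\sum_jq_{iaj}<1$, and $q_{iaj}=0$ unless $j$ equals $i$ or is adjacent to $i$. The solution $v$ is unique, and it is continuous and nondecreasing in $c$.

A policy $f$ determines linear equations with a solution $v(f)\le v$. It is *optimal* if $v(f)=v$. This holds if and only if its actions attain the maxima in (2.1), and also if and only if all its *reduced costs*

$$v_i(f)-c_{ia}-\sum_jq_{iaj}v_j(f)$$

are nonnegative.

In a *family* over a set $\Theta\subseteq\mathbb R^d$, $d\ge1$, the coefficients are rational functions of $\theta$ that define a system for every $\theta\in\Theta$. The set $\Theta$ is arbitrary. The family has *size at most* $n$, where $n\ge4$, if $A$ and the degrees of all numerators and denominators are at most $n$. By Cramer's rule, $v(f)$ and the reduced costs are then rational functions of degree $n^{O(1)}$. A *cover* is a set of policies containing an optimal one for every $\theta\in\Theta$. Equation (1.1) is a family with $d=1$ and size at most $\max(A,4)$.

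Let $W\subseteq E$ have $e$ neighbours outside $W$. The *subsystem* on $W$ consists of the equations for $i\in W$, with the values $z\in\mathbb R^e$ at these neighbours regarded as further parameters. It is a family over $\Theta\times\mathbb R^e$ of size $n^{O(1)}$. When $z$ is given its true value, the subsystem has the same values and optimal actions as the full system has on $W$.

We use the theorem of Warren [18], in the form that allows zero signs [15]: $m$ polynomials of degree at most $D$ in $d$ real variables take at most $(CmD)^d$ sign vectors in $\{-,0,+\}^m$, where $C$ is an absolute constant. For rational functions we apply it to the numerators and denominators.

**Lemma 2.1.** *Consider a family of size at most $n$ with $d$ parameters.*

*(i) If every connected component has a cover of at most $K$ policies, the family has a cover of $(nK)^{O(d)}$ policies.*

*(ii) If the subsystem on $E\setminus\{u\}$ has a cover of $K$ policies, the family has a cover of at most $nK$ policies.*

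*Proof.* i) Split $\Theta$ according to the signs of all reduced costs of the given policies. On each class, every component has a fixed optimal policy.

ii) Combine every given policy with every action in $u$. □

The next lemma shortens a cover at the price of splitting the parameter set.

**Lemma 2.2.** *In a family of size at most $n$ with $d$ parameters, consider at most $n$ sets $W$, each with $e\le2$ outside neighbours. Suppose that each of their subsystems has a cover of at most $K$ policies over $\Theta\times\mathbb R^e$ and, for every fixed $\theta$, a cover of at most $U$ policies over $\{\theta\}\times\mathbb R^e$. Then $\Theta$ can be split into $(nK)^{O(d)}$ classes such that, for each class $\Theta'$, all these subsystems have covers of at most $U$ policies over $\Theta'\times\mathbb R^e$.*

*Proof.* Fix $W$, its given cover $F$, and $\theta$. The value vector of a policy is affine in $z$, and the region of $z$ where the policy is optimal is a closed polyhedron. Take a cover of at most $U$ policies for this $\theta$. We may drop the policies whose region has empty interior. If $g$ is a remaining policy, some $f\in F$ is optimal on a nonempty open part of the region of $g$. Then $f$ and $g$ have the same affine value vector, and hence the same region. So at most $U$ members of $F$ form a cover for this $\theta$.

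Whether a given subset of $F$ is a cover for $\theta$ depends only on the set of sign vectors taken by the reduced costs of the policies in $F$ as $z$ varies. Write the coefficients of these affine functions of $z$, and of the constant function 1, as the rows of a matrix with $e+1\le3$ columns. By the theorem of the alternative, a sign vector fails to occur exactly when it contradicts a minimal linear dependence among the rows. By Cramer's rule, the sign patterns of these dependences are determined by the signs of the minors.

Altogether there are $(nK)^{O(1)}$ minors, each a rational function of $\theta$ of degree $n^{O(1)}$. Splitting $\Theta$ according to their signs proves the lemma. □

**Lemma 2.3.** *If (1.1) has a cover of $K$ policies, then $M\le1+KAN$. For rational data the intervals can be computed, and the stability problem solved, in time $M\ell^{O(1)}$. The stability problem belongs to coNP.*

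*Proof.* Each reduced cost is a polynomial in $\alpha$ of degree at most $N$, divided by a positive determinant. The nonzero numerators belonging to the cover have at most $KAN$ zeroes. Between consecutive zeroes one policy is optimal throughout, and by continuity also at the end points in $[0,1)$. This gives the bound.

For rational data, consider the zeroes of the nonzero numerators for all policies, together with 0 and 1. By root separation, applied to products of two of these polynomials and $\alpha(1-\alpha)$, distinct points of this set are more than some computable $\varepsilon=2^{-\ell^{O(1)}}$ apart. Such zeroes can be isolated and compared in polynomial time [2].

Start with $\alpha_0=0$. Solve (1.1) by linear programming at a rational point of $(\alpha_0,\alpha_0+\varepsilon)$. The resulting policy $f$ is optimal on this whole interval. From its reduced costs, find how far to the right it stays optimal, and repeat from that point. Two policies that are optimal on a common open interval have the same rational value vector, so they are optimal for exactly the same $\alpha$. Hence there are at most $M$ rounds. The given action is always optimal if and only if its reduced cost vanishes identically in every round.

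Finally, a negative answer is certified by a policy that, for some $\alpha$, is optimal and gives the action a positive reduced cost. The existence of such an $\alpha$ can be checked in polynomial time [2]. □

## 3. Birth-and-Death Models over the Entire Range of Discount Factors

We first keep the coefficients fixed and vary only the values at the two ends of a path (Sect. 3.1). Repeated doubling of the path then gives the upper bound (Sect. 3.2). Section 3.3 shows how certain recursions can be carried out by a discounted model. This is used for the lower bound in Sect. 3.4 and for the two-phase example in Sect. 3.5. Earlier work is discussed in Sect. 3.6.

### 3.1. Variation of the Boundary Values

Solving each inequality $v_i\ge c_{ia}+\sum_jq_{iaj}v_j$ for $v_i$ removes the self-transitions without changing the optimal actions. A subsystem on a path then takes the form

$$v_i=\max_{a\in A(i)}\{c_{ia}+\beta_{ia}v_{i-1}+\gamma_{ia}v_{i+1}\},\qquad1\le i\le N,\tag{3.1.1}$$

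with $\beta_{ia},\gamma_{ia}\ge0$ and $\beta_{ia}+\gamma_{ia}<1$.

**Lemma 3.1.1.** *For fixed coefficients, $O(A^{12})$ policies suffice to cover all boundary values $(v_0,v_{N+1})\in\mathbb R^2$.*

*Proof.* We may assume that all $\beta_{ia}$ and $\gamma_{ia}$ are positive and that the $\gamma_{ia}$ are distinct. Indeed, any system is a limit of such systems. Along a subsequence these have the same cover, and by continuity of the reduced costs it also covers the limit.

Now (3.1.1) is equivalent to

$$v_{i+1}=\min_{a\in A(i)}\frac{v_i-\beta_{ia}v_{i-1}-c_{ia}}{\gamma_{ia}},\tag{3.1.2}$$

with the same optimal actions. There is a symmetric formula for $v_{i-1}$. So any two consecutive values extend to exactly one solution $(v_0,\dots,v_{N+1})$. Let $L_i$ be the number of unordered pairs of actions in state $i$, and let $L=\sum_iL_i\le A^2$.

*Claim. If $(v_m,v_{m+1})$ is a nonconstant affine function of $t\in\mathbb R$, then $\mathbb R$ can be cut into at most $(1+2L)^2$ pieces on each of which all $v_j$, $j\ge m$, are affine.*

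We apply (3.1.2) for $i=m+1,\dots,N$ in turn. Call an interval of $t$ *convex at $i$* if on it $v_i$ is strictly monotone and $v_{i-1}=F(v_i)$ for a convex function $F$. Call it *safe at $i$* in each of the following cases:

a) it is convex at $i$ and all slopes of $F$ are at most 1;

b) $v_i$ is constant on it and $v_{i-1}$ is strictly monotone.

On a convex interval the difference of two expressions in (3.1.2) is a convex or concave function of $v_i$. In case b) it is an affine function of $v_{i-1}$. Thus at most $2L_i$ cuts of a convex or safe interval produce parts on each of which one action is optimal in state $i$.

An interval that is safe at $i$ is safe at $i+1$. In case a), $v_{i+1}$ is a concave function of $v_i$ whose slopes are at least $\min_a(1-\beta_{ia})/\gamma_{ia}>1$. Its inverse is convex with slopes below 1. In case b), $v_{i+1}$ is strictly monotone and $v_i$ is a constant function of it.

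Next let an interval be convex at $i$. Again $v_{i+1}$ is a concave function of $v_i$. The part where this function is strictly increasing is convex at $i+1$. The remainder is a union of the pieces obtained so far, since the two parts can meet only at a kink. On each of these pieces $v_{i+1}$ is constant or is an affine decreasing function of $v_i$. So each of them, taken by itself, is safe at $i+1$.

At the start, $\mathbb R$ is convex or safe. Hence there is never more than one interval that is not known to be safe. It receives at most $2L$ cuts in total and yields at most $1+2L$ pieces. Each of these receives at most $2L$ further cuts after becoming safe. This proves the claim.

If two given actions are both optimal in state $i$, then $(v_{i-1},v_i)$ lies on a certain line. By the claim and its mirror image, the corresponding points $(v_0,v_{N+1})$ lie on at most $2(1+2L)^2$ lines. So outside $O(L^3)$ lines the optimal policy is unique, and hence locally constant. These lines leave $O(L^6)$ regions, and the policy of a region is optimal on its closure. □

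### 3.2. The Upper Bound

**Theorem 3.2.1.** *A family of size at most $n$ with $d$ parameters on a path of $N\ge2$ states has a cover of $n^{O(d\log N)}$ policies.*

*Proof.* Let $U=O(n^{12})$, $U\ge n$, be the bound of Lemma 3.1.1. At stage $h$, divide the path into consecutive windows of $2^h$ states, the last one possibly shorter. We maintain a partition of $\Theta$ such that, over each class and for all boundary values, each window has a cover of at most $U$ policies. At stage 0 the single class $\Theta$ will do.

Fix a class of stage $h$. A window of stage $h+1$ consists of at most two old windows. Its solution restricts to solutions of their subsystems. Combining their covers in all ways therefore gives a cover of at most $U^2$ policies.

Apply Lemma 2.2 to all new windows at once. The class splits into $n^{O(d)}$ classes, over each of which $U$ policies per window again suffice. After $\lceil\log N\rceil$ stages there is one window and there are $n^{O(d\log N)}$ classes. The union of their covers is the required cover. □

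Together with Lemma 2.3 this proves Theorem 1.1(i).

### 3.3. Recursions Carried Out by a Discounted Model

A *recursion* is a finite sequence of steps with rational coefficients. It acts on a vector with one or two components and depends on a real parameter $\lambda$. There are two kinds of step.

a) In a *choice step*, each new component is the maximum of two affine functions of the old components. These functions may coincide and do not depend on $\lambda$. The linear coefficients of each are nonnegative and not all zero.

b) A *reward step* maps a scalar $y$ to $sy+\pi(\lambda)$. Here $s>0$, and $\pi$ is a polynomial of degree at most two whose coefficient of $\lambda^2$ is nonpositive.

A recursion is *scalar* if all its vectors have one component.

**Lemma 3.3.1.** *Let $\Phi(\lambda)$ be the output of a recursion with $m$ steps, started at the scalar 0. Suppose that the last step is a reward step with a negative coefficient of $\lambda^2$. Then one can construct in polynomial time a rational $\eta>0$ and a two-phase model with at most $3m+2$ states and at most two actions per state. It has a state with actions called* fast *and* slow, *and with $\lambda=(2\alpha-1)/\eta$ the following hold.*

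*(i) For $\alpha\in(0,1)$, only* fast *is optimal if $\Phi(\lambda)\ge1/10$, and only* slow *is optimal if $\Phi(\lambda)\le-1/10$. For $\alpha=0$ both are optimal.*

*(ii) Every $\lambda$ with $\Phi(\lambda)\ge0$ corresponds to an $\alpha\in(0,1)$.*

*If the recursion is scalar, the model is a birth-and-death model in which the state never increases.*

*Proof.* Multiply the successive vectors by positive constants so that the linear coefficients of each affine function in a choice step sum to at most $1/2$, and $s=1/8$ in each reward step. The output becomes $c\,\Phi(\lambda)$ for some $c>0$.

The lowest level of the model is an absorbing state with reward 0. A choice step becomes the next level, with one state for each component. Consider an affine function $b+\sum_js_jy_j$, and put $\kappa=\sum_js_j$ and $p=\kappa/(1-\kappa)\in(0,1]$. Its action earns $r=b(1+p)/2$, stays in place with probability $1-p$, and moves to the state of $y_j$ with probability $ps_j/\kappa$. After removal of the self-transition, this action contributes

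$$\frac{r+\alpha p\sum_j(s_j/\kappa)v_j}{1-\alpha+\alpha p}\tag{3.3.1}$$

to the maximum. At $\alpha=1/2$ this equals $b+\sum_js_jv_j$.

A reward step becomes three successive states, each with one deterministic action leading down. Their rewards are chosen so that $r_0+r_1\alpha+r_2\alpha^2=\pi((2\alpha-1)/\eta)$. Together they map the value $v$ below them to $\alpha^3v+\pi(\lambda)$.

The value of the output state is therefore a function $V(\alpha,\lambda)$ whose definition does not involve $\eta$, and $V(1/2,\lambda)=c\,\Phi(\lambda)$.

For every $\alpha\in[0,1)$ all steps are nonexpansive in the maximum norm, and the constant term in (3.3.1) is at most $|r|/p$. The conditions on the coefficients of $\lambda^2$ give

$$V(\alpha,\lambda)\le R(1+|\lambda|)-w\lambda^2,$$

with $R,w>0$ independent of $\alpha$. Choose $\Lambda$ so that the right-hand side is negative for $|\lambda|>\Lambda$. There both $V$ and $\Phi$ are negative.

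For $|\lambda|\le\Lambda$ and $|\alpha-1/2|\le1/4$, the denominators in (3.3.1) are at least $1/4$. Adding the errors of the individual steps gives $|V(\alpha,\lambda)-V(1/2,\lambda)|\le R'|\alpha-1/2|$. The numbers $c,R,w,\Lambda,R'$ can be computed in polynomial time. Choose $\eta$ with $\eta\Lambda\le1/2$ and $R'\eta\Lambda<c/10$. Then (ii) holds, and $V$ has the sign of $\Phi$ whenever $|\Phi|\ge1/10$.

Finally add a top state with two actions of reward 0. The action *fast* moves to the output state. The action *slow* does so with probability $1/2$ and otherwise stays. Their contributions are $\alpha V$ and $\alpha V/(2-\alpha)$, which proves (i). □

### 3.4. The Lower Bound

Let $d_X(\lambda)$ be the distance from $\lambda$ to a finite set $X\subset\mathbb R$. A scalar recursion with input $y$ and output $H(y,\lambda)$ *represents $X$ with accuracy $\sigma$* if

$$|H(y,\lambda)-y+d_X(\lambda)^2|\le\sigma\big(1+|y|+d_X(\lambda)^2\big)\qquad\text{for all }y,\lambda.\tag{3.4.1}$$

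The single step $y-\lambda^2$ represents $\{0\}$ exactly. The next lemma multiplies the number of points by $n$ while roughly doubling the number of steps. A first, shifted copy of $H$ exposes the position of $\lambda$ relative to the nearest point of $X$. A choice is made on the basis of this position, and a copy with the opposite shift removes it again.

**Lemma 3.4.1.** *There is an absolute integer constant $B_0\ge4$ with the following property. Let $B\ge B_0$ be an integer and let $D\subset[0,B]$ consist of $n\ge2$ integers. Suppose that distinct points of $X$ are at least $B^9$ apart, and that $H$ has $m$ steps and represents $X$ with accuracy $B^{-14}$. Then a scalar recursion with $2m+n-1$ steps represents $X+D$ with accuracy $B^{-1}$.*

*Proof.* Put $\delta=B^5$ and define

$$\begin{aligned}y_1&=\tfrac12H(2y,\lambda-\delta),\\ y_2&=y_1+\delta^2+\max_{e\in D}\{2e(y_1/\delta+\delta/2)-e^2\},\\ y_3&=\tfrac12H(2y_2,\lambda+\delta).\end{aligned}\tag{3.4.2}$$

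The first and third lines are recursions with $m$ steps. The second is the maximum of increasing affine functions $\varphi_1,\dots,\varphi_n$ of $y_1$, ordered by slope. Each of them attains the maximum on an interval, since they are tangents to a parabola. So the second line is obtained from $\max(\varphi_1,\varphi_2)$ by applying in turn the choice steps $y\mapsto\max\{y,\varphi_{j+1}(\varphi_j^{-1}(y))\}$ for $2\le j<n$.

It remains to estimate $y_3$. All implied constants below are absolute. Let $x\in X$ be nearest to $\lambda$, and put

$$u=\lambda-x,\qquad\Delta=d_{X+D}(\lambda),\qquad Z=1+|y|+\Delta^2.$$

Since $|u|$ and $\Delta$ differ by at most $B$, we have $u^2=O(B^2Z)$. Moreover,

$$d_X(\lambda\pm\delta)^2=(u\pm\delta)^2+O(B^{-4}Z),\qquad\min_{e\in D}(u-e)^2=\Delta^2+O(B^{-4}Z).\tag{3.4.3}$$

Indeed, for $|u|\le B^9/4$ these relations hold without error terms. For larger $|u|$, all the distances involved are within $\delta$ of $|u|$. Their squares then differ by $O(\delta|u|)=O(B^{-4}u^2)$, and in this case $u^2=O(Z)$.

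In particular $d_X(\lambda\pm\delta)^2=O(B^{10}Z)$. Thus (3.4.1) and (3.4.3) give

$$y_1=y-\tfrac12(u-\delta)^2+O(B^{-4}Z),\qquad y_1/\delta+\delta/2=u+O(B^{-3}Z).$$

As $0\le e\le B$, the maximum in (3.4.2) is

$$\max_{e\in D}(2eu-e^2)+O(B^{-2}Z)=u^2-\Delta^2+O(B^{-2}Z).$$

It follows that

$$y_2=y+\tfrac12(u+\delta)^2-\Delta^2+O(B^{-2}Z).$$

So $|y_2|=O(B^{10}Z)$, and a second use of (3.4.1) and (3.4.3) yields $y_3=y-\Delta^2+O(B^{-2}Z)$. For $B_0$ large enough the error is at most $Z/B$. □

We reduce from PARTITION: given nonnegative integers $w_1,\dots,w_\nu$ with even sum $2T$, does some subset have sum $T$? This problem is NP-complete. The standard reduction from 3-SAT uses a number of integers linear in the number of variables and clauses. Hence, by the sparsification lemma [10], ETH excludes an algorithm whose running time is $2^{o(\nu)}$ times a polynomial in the input length.

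*Proof of Theorem 1.1(ii).* After padding with zeroes, let $\nu=k^2$, and divide the integers into $k$ groups of $k$. Put $n=2^k$. For $0\le h<n$, let $s_j(h)$ be the sum of the members of group $j$ selected by the binary digits of $h$. Define

$$C=\max(B_0,n,2T),\qquad B_{k+1}=C,\qquad B_j=B_{j+1}^{14},$$

$$D_j=\{hB_{j+1}^{10}+s_j(h):0\le h<n\}\subset[0,B_j],\qquad1\le j\le k.$$

By induction on $j$, the set $D_1+\dots+D_j$ has $n^j$ points, at least $B_{j+1}^9$ apart. Starting from $\{0\}$, we can therefore apply Lemma 3.4.1 with $B=B_1,\dots,B_k$ in turn. This represents $X=D_1+\dots+D_k$ with accuracy $C^{-14}$ by a recursion $H$ of at most $2^kn=4^k$ steps.

Let $X^0$ be the set obtained in the same way with all $s_j(h)$ replaced by 0. After a shift of $\lambda$, the construction gives a recursion $H'$ representing $X'=T+X^0$. Distinct points of $X^0$ are at least $C^9$ apart, whereas $|\sum_js_j(h_j)-T|\le C$. Hence $X$ and $X'$ meet if and only if the PARTITION instance has a solution.

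Put $\Phi(\lambda)=H'(H(0,\lambda),\lambda)+1/4$ and $S(\lambda)=d_X(\lambda)^2+d_{X'}(\lambda)^2$. Two uses of (3.4.1) give

$$|\Phi(\lambda)-\tfrac14+S(\lambda)|\le3C^{-14}(1+S(\lambda)).$$

So $\Phi\ge1/10$ where $S=0$, and $\Phi\le-1/10$ where $S\ge1/2$. If the integer sets $X$ and $X'$ are disjoint, then $d_X+d_{X'}\ge1$ and thus $S\ge1/2$ everywhere.

The last step of $H'$ is a reward step with a negative coefficient of $\lambda^2$, and it can absorb the constant $1/4$. Lemma 3.3.1 now gives a model of the required kind with $N\le6\cdot4^k+2$. In it, *slow* is optimal for all $\alpha$ if and only if the PARTITION instance has no solution.

The numbers $B_j$ have $O(14^k\log C)$ digits. The construction therefore takes time $2^{O(k)}$ times a polynomial in the length of the instance. An algorithm with running time $N^{o(\log N)}\ell^{O(1)}$ would solve PARTITION in time $2^{o(k^2)}$ times a polynomial, contrary to ETH.

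For the bound on $M$, take all $w_j=0$. Then $X=X'$ has $2^{k^2}$ points. At each of them only *fast* is optimal, and between any two there is a point where only *slow* is optimal. Hence $M\ge2^{k^2}$. For a given $N$, take the largest $k$ with $6\cdot4^k+2\le N$ and add absorbing states. Then $k^2=(1/4-o(1))(\log N)^2$. □

### 3.5. An Example with Two Phases

With two components, a single step can double the number of points. Let $a_0,\dots,a_\nu$ be positive integers with $a_{j-1}\ge2a_j$, and let $X=\{2a_0\pm a_1\pm\dots\pm a_\nu\}$. For real $t$ put

$$f_0=t-2a_0,\qquad f_j=|f_{j-1}|-a_j.$$

Each $a_j$ is at least the sum of its successors, so $|f_\nu|=d_X(t)$. Define

$$g_j=t^2-f_j^2+2a_jf_j,\qquad h_j=t^2-f_j^2-2a_jf_j.$$

Then $g_0=6a_0t-8a_0^2$, $h_0=2a_0t$, and direct substitution gives

$$g_j=\frac{g_{j-1}+h_{j-1}}2+\frac{a_j}{a_{j-1}}|g_{j-1}-h_{j-1}|-3a_j^2,\qquad h_j=\frac{g_{j-1}+h_{j-1}}2+a_j^2.$$

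Since $a_j/a_{j-1}\le1/2$, this is a choice step. Thus $\nu+2$ choice steps compute

$$Q_X(t)=\tfrac12(g_\nu+h_\nu)=t^2-d_X(t)^2=\max_{x\in X}(2xt-x^2).$$

All slopes of $Q_X$ exceed 1, because $X$ consists of positive integers.

*Proof of Theorem 1.1(iii).* Given a PARTITION instance, put $C=4+2T$ and $w_0=0$. Let $X$ be the set for $a_j=C^{\nu+1-j}+w_j$, and $X'$ the set for $a_j=C^{\nu+1-j}$. If these sets meet, some sum $\sum_j\pm w_j$ is divisible by $C$ and is therefore zero. Conversely, such a zero sum gives a common point.

A recursion with $O(\nu)$ steps computes

$$\Phi(\lambda)=Q_{X'}\big(Q_X(\lambda)+\lambda-\lambda^2\big)-\lambda^2+\tfrac14.$$

The argument of $Q_{X'}$ is $\lambda-d_X(\lambda)^2$. By the bound on the slopes,

$$\Phi(\lambda)\le\tfrac14-d_X(\lambda)^2-d_{X'}(\lambda)^2,$$

with equality on $X$. As in Sect. 3.4, Lemma 3.3.1 gives a model in which *slow* is always optimal exactly when the instance has no solution. This time the reduction is polynomial, so with Lemma 2.3 the stability problem is coNP-complete. Taking all $w_j=0$ gives $M\ge2^\nu$ with $N=O(\nu)$. □

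### 3.6. Comparison with Earlier Work

The procedure in Lemma 2.3 is that of [8] and [17], with exact root isolation and with a linear program solved at each breakpoint to deal with ties. By Theorem 1.1, its running time on birth-and-death models is quasi-polynomial. Under ETH no method improves the order of the exponent, even when it has to answer only one yes-or-no question.

Grand-Clément and Petrik [6] show that a policy can be optimal on arbitrarily many disjoint intervals. Allamigeon et al. [1] estimate the position of the last breakpoint. We know of no earlier subexponential upper bound, and no superpolynomial lower bound, on $M$ for birth-and-death models.

The order $N^{\Theta(\log N)}$ is familiar from parametric shortest paths. There the upper bound is due to Gusfield [7] and the lower bound to Carstensen [4]; see also Mulmuley and Shah [13] and Gajjar and Radhakrishnan [5]. From this work we have taken the halving of the problem, and the plan of a construction whose size grows by a constant factor while its number of breakpoints grows by a factor $n$. Counting parameter classes through a few rounds of sign tests is in the spirit of Mulmuley [12].

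The shortest-path results do not apply directly here. The two halves of a birth-and-death model influence each other through real boundary values, which is why Lemma 3.1.1 is needed. There is also no choice of route in which information could be stored, so the construction of Lemma 3.4.1 has to carry everything in one number.

Exponential examples for general parametric linear programs go back to Murty [14]. The example of Sect. 3.5 serves to delimit Theorem 1.1(i). It adapts the approximation of a parabola by repeated folding, as in Yarotsky [19]. A related recursion with two components occurs in the decision model that Kaul and Végh [11] use against interior point methods.

## 4. Other Transition Graphs

*Proof of Theorem 1.2(i).* If the paths are unbounded, $\mathcal G$ contains all paths and Theorem 1.1(ii) applies.

Otherwise, depth-first search gives every graph in $\mathcal G$ a rooted forest of bounded height in which each edge of the graph joins a vertex to one of its ancestors. We show by induction on the height that, for every fixed $d$, families on such graphs have covers of polynomial size. Deleting the root of a tree lowers its height and adds one parameter. Lemma 2.1(ii) restores the root, and Lemma 2.1(i) combines the trees. Now apply Lemma 2.3. □

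For part (ii) we write $\operatorname{qp}(n)$ for any bound of the form $2^{(\log n)^{O(1)}}$. Such bounds are preserved under products, composition and raising to the power $O(\log n)$. A class of graphs is *tame* if, for every fixed $d$, the families of size at most $n$ with $d$ parameters on its graphs have covers of $\operatorname{qp}(n)$ policies. The constants may depend on the class and on $d$.

We first describe how to eliminate states. Let $S\subseteq E$, and divide $E\setminus S$ into sets $W$ with no edges between them. Assume that each $W$ has at most two outside neighbours, and that each state of $S$ is adjacent to at most two of these sets. Suppose that a cover of at most $K$ policies is given for each subsystem on a set $W$.

The *reduced family* has state space $S$. An action in $i\in S$ consists of an original action together with one policy from the cover of each adjacent $W$. Its expression in (2.1) is obtained by substituting the value vectors of these policies, which are affine in the values of the outside neighbours.

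**Lemma 4.1.** *The reduced family has size $(nK)^{O(1)}$, and its solution is the restriction of $v$ to $S$. If it has a cover of $K'$ policies, the original family has a cover of $K'(nK)^{O(d)}$ policies.*

*Proof.* Each substituted affine function has nonnegative linear coefficients with sum at most 1. So the reduced equations form a system, and the bound on the size follows from Cramer's rule. At the true boundary values, every policy on $W$ gives lower bounds for the values on $W$, and some policy in the cover gives equality throughout $W$. Hence the restriction of $v$ solves the reduced equations. For the same reason, the original actions used by an optimal reduced policy are optimal.

On the set of parameters where a given reduced policy is optimal, the values on $S$ are fixed rational functions of degree $(nK)^{O(1)}$. Substitute them into the reduced costs of all given policies on the sets $W$. On each of the resulting $(nK)^{O(d)}$ sign classes, every $W$ has a fixed optimal policy. □

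A *block* of a graph is a maximal connected subgraph without a cut vertex of its own.

**Theorem 4.2.** *Let $\mathcal H$ be tame and closed under subgraphs. Then the class of graphs whose blocks all lie in $\mathcal H$ is tame.*

*Proof.* i) *Chains.* Call a graph a *chain* if its vertices can be divided into single vertices $u_1,\dots,u_m$ and possibly empty sets $W_0,\dots,W_m$ with the following properties. Each $W_t$ induces a graph in $\mathcal H$, and each edge lies within some $W_t\cup\{u_t,u_{t+1}\}$, where $u_0$ and $u_{m+1}$ are omitted.

The subsystem on $W_t$ has at most $d+2$ parameters, so it has a cover of $\operatorname{qp}(n)$ policies. Eliminating all $W_t$ leaves a family of size $\operatorname{qp}(n)$ on the path $u_1,\dots,u_m$. By Theorem 3.2.1 and Lemma 4.1, chains are tame.

ii) *Decomposition.* Let all blocks of $G$ lie in $\mathcal H$. A *branch* is a connected set of vertices with exactly one outside neighbour. Deleting a vertex from a connected graph leaves a union of branches. So by Lemma 2.1 it is enough to cover the subsystem on a branch $C$. We use a heavy-path decomposition (cf. Sleator and Tarjan [16]).

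Let $u_0$ be the outside neighbour of $C$. Since $C$ is connected, $u_0$ lies in a single block $B_0$ of the graph induced by $C\cup\{u_0\}$. Each component of $C\setminus B_0$ is a branch whose outside neighbour lies in $B_0\setminus\{u_0\}$. Take a largest such component, with outside neighbour $u_1$, and continue in the same way until no component remains. This gives blocks $B_0,\dots,B_m$.

Their union without $u_0$ is a chain, which we call the *spine* of $C$. The rest of $C$ consists of *side branches*, each attached to the spine and each with at most $|C|/2$ vertices. Decompose these recursively. The spines are disjoint and nonempty, so at most $N$ branches arise.

iii) *Fixed $\theta$.* Let $z$ be the value at the outside neighbour of $C$. Suppose that every side branch has, for this $\theta$, a cover of at most $U'$ policies. Each of these policies is optimal on an interval of values of the vertex to which its branch is attached. That value is a nondecreasing function of $z$. Hence the $z$-axis splits into at most $NU'$ intervals on which all side branches have fixed optimal policies.

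On such an interval, substitute these policies. What remains is a family of size at most $n$ on the spine, with the single parameter $z$. By i) it has a cover of $Q=\operatorname{qp}(n)$ policies. Thus $NU'Q$ policies suffice for $C$. By induction, for fixed $\theta$ every branch in the decomposition has a cover of at most

$$U=(NQ)^{1+\log N}=\operatorname{qp}(n)$$

policies.

iv) *Varying $\theta$.* At stage $h$ we maintain a partition of $\Theta$ with the following property. Over each class, and for all boundary values, every branch of the decomposition with fewer than $2^h$ vertices has a cover of at most $U$ policies. Stage 0 is trivial.

Fix a class and a branch $C$ with fewer than $2^{h+1}$ vertices. Group its side branches according to their outside neighbour. By Lemma 2.1(i), each group has a cover of $(nU)^{O(d)}$ policies. Eliminating the groups leaves a family of size $\operatorname{qp}(n)$ on the spine, with parameters $(\theta,z)$. By i) and Lemma 4.1, $C$ has a cover of $\operatorname{qp}(n)$ policies, with a bound that does not depend on $h$.

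By iii), Lemma 2.2 applies to all these branches together. It splits the class into $\operatorname{qp}(n)$ classes and restores the bound $U$. After $O(\log N)$ stages all branches have been treated, and the total number of classes is $\operatorname{qp}(n)$. The union of their covers proves the theorem. □

*Proof of Theorem 1.2(ii).* Let $\mathcal D_t$ be the class of graphs that have a proper vertex colouring with at most $t$ colours such that every 2-connected subgraph contains some colour exactly once. Huynh, Joret, Micek, Seweryn and Wollan [9] proved that the graphs excluding a fixed ladder as a minor lie in $\mathcal D_t$ for some $t$.

Each $\mathcal D_t$ is closed under subgraphs, and $\mathcal D_0$ contains only the empty graph. Suppose that $\mathcal D_{t-1}$ is tame. Let $\mathcal H$ consist of the graphs that belong to $\mathcal D_{t-1}$ after the deletion of at most one vertex. This class is closed under subgraphs, and it is tame by Lemma 2.1(ii).

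Every block of a graph in $\mathcal D_t$ has a vertex whose colour is unique in the block. Deleting that vertex shows that the block lies in $\mathcal H$. By Theorem 4.2, $\mathcal D_t$ is tame. Induction and Lemma 2.3 complete the proof. □

*Remarks.* i) The bounds on covers allow any fixed number of parameters to enter the data rationally, with polynomially bounded degrees. They therefore also bound the number of policies needed when, for example, the arrival probability, a cost coefficient and the discount factor vary together.

ii) Suppose that the deletion of $s$ states leaves a path, as in a replacement model with gradual deterioration and $s$ restart states. Treating their values as parameters in Theorem 3.2.1 gives $M\le A^{O((s+1)\log N)}$.

iii) Under ETH, the stability problem for birth-and-death models is neither polynomially solvable nor coNP-hard. If it were coNP-hard, Theorem 1.1(i) would solve 3-SAT in quasi-polynomial time.

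iv) The lower bounds concern the worst case. The data in Sect. 3.4 have polynomially many digits, and the policy changes constructed there lie very close to $\alpha=1/2$.

v) Theorem 1.2(ii) gives a sufficient condition only. The graph in Sect. 3.5 has crossing transitions between consecutive levels, which a ladder does not have. We do not know whether $M$ is quasi-polynomially bounded on the ladders themselves.
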